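\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}

\title{An elementary analysis of Hutch++ for positive trace-class operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The idealized infHutch++ algorithm estimates the trace of a positive trace-class operator on a real separable Hilbert space from Gaussian samples whose covariances are the operator and its square. Bujanovi\'c, Grubi\v{s}i\'c, Kressner \& Oli\'c showed that a budget of $C(\sqrt{\log(2/\delta)}\,\eps^{-1}+\log(2/\delta))$ gives relative error at most $\eps$ with probability at least $1-\delta$, where $C$ is a universal constant. Their proof relies on a tail bound for the infinite-dimensional randomized SVD. We give a short, self-contained proof of the same theorem, with $C=96$. It orthogonalizes the samples one at a time and keeps account of the trace captured at each step. The tools are the Cauchy--Schwarz inequality, Markov's inequality, and the moment generating function of a squared Gaussian variable.
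\end{abstract}

\section{Introduction}
\label{sec:intro}

When a symmetric positive semidefinite matrix $A$ is available only through its action on vectors, $\tr(A)$ can be estimated by averaging quadratic forms $z^TAz$ over independent standard Gaussian vectors $z$. This is the Girard--Hutchinson estimator~\cite{Girard,Hutchinson}, and its worst-case cost for relative accuracy $\eps$ is of order $\eps^{-2}$. The Hutch++ algorithm of Meyer, Musco, Musco, and Woodruff~\cite{MMMW} lowers the cost to $\mathcal O(\eps^{-1})$. It evaluates the trace exactly on a random subspace, supplied by the randomized range finder~\cite{HMT}, and averages only on the orthogonal complement. Bujanovi\'c, Grubi\v{s}i\'c, Kressner, and Oli\'c~\cite{BGKO} recently formulated an idealized version, infHutch++, for a positive trace-class operator $\A$ on a real separable Hilbert space. Their main result~\cite[Theorem~8]{BGKO} is that the matrix guarantee remains valid, including its dependence on the failure probability.

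\paragraph{Contributions.}
This work gives an elementary proof of that result, stated below as Theorem~\ref{thm:main}. The difficult part is to control the range finder with exponentially small failure probability. If $\Pi$ projects onto the span of $r$ independent samples from $N(0,\A^2)$, we show directly that
\begin{equation}\label{eq:intro}
    \|(I-\Pi)\A\|_{\HS}\le \frac{8\tr(\A)}{\sqrt r}
    \qquad\text{with probability at least } 1-e^{-r/6}.
\end{equation}
The reason is that, while the residual is large, each new Gram--Schmidt vector is likely to capture a definite share of the trace, and these shares cannot add up to more than $\tr(\A)$. One Chernoff bound then yields the theorem. The argument involves no target rank, oversampling parameter, random matrix estimate, or reduction to finite dimensions. Like the original theorem, it concerns the idealized algorithm and not its truncated implementation.

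\paragraph{Related work.}
The analyses of Hutch++ known to us compare the range finder with a best rank-$k$ approximation $\A_k$ and then use $\|\A-\A_k\|_{\HS}\le\tr(\A)/\sqrt k$. This route is taken in~\cite{MMMW} for matrices, in~\cite{ZHT} for integral operators, and in~\cite{BGKO}. The comparison is imported from the theory of randomized low-rank approximation. In~\cite{BGKO} it is~\cite[Theorem~2]{KPU}, an operator version of a tail bound of Halko, Martinsson, and Tropp~\cite{HMT}. Already for matrices, that bound combines a deterministic perturbation estimate, tail bounds for the pseudoinverse of a Gaussian matrix, and Gaussian concentration for Lipschitz functions. The mean-square bounds in~\cite[Theorem~10]{MMMW} and~\cite[Theorem~8.3]{EKN} also rest on range-finder theory, and through Chebyshev's inequality they give only polynomial dependence on $1/\delta$.

The idea of following the residual step by step comes from adaptive column sampling~\cite{DRVW} and, most directly, from the analysis of randomly pivoted Cholesky by Chen, Epperly, Tropp, and Webber~\cite{CETW}. There, one pivot lowers the trace of a residual $R$ by $\|R\|_F^2/\tr(R)$ in expectation. Divan and Gilles~\cite{DG} bound products of successive residual norms for randomly pivoted methods by means of determinant identities; see also Epperly~\cite{Epperly}. These works sample pivots from the current residual. Inequality~\eqref{eq:gain} below plays the role of the one-step identity of~\cite{CETW} for the independent Gaussian samples of the range finder. The reduction of the theorem to a Hilbert--Schmidt bound on the residual is that of~\cite{MMMW,BGKO}.

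\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes notation, derives two standard Gaussian estimates, and recalls the algorithm. Section~\ref{sec:analysis} proves~\eqref{eq:intro} and then the main theorem.

\section{Preliminaries}
\label{sec:prelim}

This section collects all the background needed for the proof.

\subsection{Trace-class operators and Gaussian random elements}

Throughout, $\HH$ is a real separable Hilbert space, of finite or infinite dimension, and projectors are orthogonal. The Hilbert--Schmidt norm of an operator $\T$ is given by $\|\T\|_{\HS}^2=\tr(\T\T^*)$. It does not increase when $\T$ is multiplied by a projector on either side.

A positive trace-class operator $\B$ has eigenvalues $\mu_i\ge0$ and orthonormal eigenvectors $v_i$, with $\tr(\B)=\sum_i\mu_i$ and $\|\B\|_{\HS}^2=\sum_i\mu_i^2$. The Gaussian distribution $N(0,\B)$ is the law of $x=\sum_i\sqrt{\mu_i}\,\omega_iv_i$, where the $\omega_i$ are independent standard normal variables. In particular, $\E\|x\|^2=\tr(\B)$. For every bounded operator $\T$, we have $\T x\sim N(0,\T\B\T^*)$; see~\cite[Chapter~1]{DaPrato}.

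The following estimates are standard (compare~\cite{CK,LM}), and we include their proof.

\begin{lemma}\label{lem:mgf}
Let $\B$ be a positive trace-class operator and $x\sim N(0,\B)$. Then
\begin{align}
    \E\, e^{-\lambda\|x\|^2}&\le \big(1+2\lambda\tr(\B)\big)^{-1/2}
        &&\text{if } \lambda\ge0, \label{eq:small}\\
    \E\, e^{\lambda(\|x\|^2-\tr(\B))}&\le e^{2\lambda^2\|\B\|_{\HS}^2}
        &&\text{if } |\lambda|\,\|\B\|_{\HS}\le 1/4. \label{eq:mgf}
\end{align}
\end{lemma}

\begin{proof}
Since $\|x\|^2=\sum_i\mu_i\omega_i^2$, independence and monotone or dominated convergence give
\[
    \E\, e^{t\|x\|^2}=\prod_i(1-2t\mu_i)^{-1/2}
    \qquad\text{whenever } 2t\max_i\mu_i<1.
\]
For~\eqref{eq:small}, take $t=-\lambda$ and use $\prod_i(1+2\lambda\mu_i)\ge1+2\lambda\sum_i\mu_i$. For~\eqref{eq:mgf}, take $t=\lambda$. Each $u=\lambda\mu_i$ satisfies $|u|\le1/4$, so that
\[
    -\tfrac12\log(1-2u)-u=\sum_{k\ge2}\frac{(2u)^k}{2k}\le\frac{u^2}{1-2|u|}\le2u^2 .
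\]
Summing over $i$ completes the proof.
\end{proof}

\subsection{The infHutch++ algorithm}

Algorithm~\ref{alg} is the estimator of~\cite{BGKO}, written in terms of the projector $\Pi$, which is denoted there by $QQ^*$.

\begin{algorithm}[ht]
\caption{infHutch++ \cite[Algorithm 2]{BGKO}}
\label{alg}
\begin{algorithmic}
\State \textbf{Input:} Positive trace-class operator $\A$ on $\HH$; budget $m=3r$ with an integer $r\ge1$
\State Sample $s_1,\ldots,s_r\sim N(0,\A^2)$ and $g_1,\ldots,g_r\sim N(0,\A)$, all independent.
\State Let $\Pi$ be the projector onto $\operatorname{span}\{s_1,\ldots,s_r\}$.
\State \textbf{Return} $\hat T(\A)=\tr(\Pi\A\Pi)+\frac1r\sum_{i=1}^r\|(I-\Pi)g_i\|^2$.
\end{algorithmic}
\end{algorithm}

Set $\Delta=(I-\Pi)\A(I-\Pi)$. Evaluating the trace in an orthonormal basis adapted to $\Pi$ gives $\tr(\A)=\tr(\Pi\A\Pi)+\tr(\Delta)$, and hence
\begin{equation}\label{eq:error}
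    \hat T(\A)-\tr(\A)=\frac1r\sum_{i=1}^r\big(\|(I-\Pi)g_i\|^2-\tr(\Delta)\big).
\end{equation}
Conditioned on $s_1,\ldots,s_r$, the vectors $(I-\Pi)g_i$ are independent with distribution $N(0,\Delta)$.

Replacing $\A$ by $c\A$ with $c>0$ leaves the law of $\Pi$ unchanged and multiplies the output, in distribution, by $c$. Both results below are trivial for $\A=0$, so in their proofs we may assume $\tr(\A)=1$.

\section{Error analysis}
\label{sec:analysis}

We first bound the residual left by the range finder, and then the error~\eqref{eq:error}.

\subsection{The range finder}

\begin{prop}\label{prop:range}
Let $\A$ be a positive trace-class operator on $\HH$, and let $\Pi$ be the projector onto the span of $r\ge1$ independent samples $s_1,\ldots,s_r\sim N(0,\A^2)$. Then
\[
    \P\Big(\|(I-\Pi)\A\|_{\HS}>\frac{8\tr(\A)}{\sqrt r}\Big)\le e^{-r/6}.
\]
\end{prop}

\begin{proof}
Assume $\tr(\A)=1$, and realize the samples as $s_j=\A^{1/2}x_j$ with independent $x_j\sim N(0,\A)$. Let $\Pi_j$ project onto $\operatorname{span}\{s_1,\ldots,s_j\}$, with $\Pi_0=0$. Apply the Gram--Schmidt process and record the trace captured at each step:
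\[
    y_j=(I-\Pi_{j-1})s_j,\qquad q_j=y_j/\|y_j\|,\qquad a_j=\langle\A q_j,q_j\rangle,
\]
where $q_j=0$ if $y_j=0$. The nonzero $q_j$ are orthonormal, so $a_1+\cdots+a_r\le\tr(\A)=1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:gain}
    \|y_j\|^2=\langle q_j,s_j\rangle^2=\langle\A^{1/2}q_j,x_j\rangle^2\le a_j\|x_j\|^2 .
\end{equation}

Let $F_j$ be the event that $\|(I-\Pi_j)\A\|_{\HS}^2>64/r$. The subspaces are nested, so $F_j\subseteq F_{j-1}$, and we have to bound $\P(F_r)$. Fix $x_1,\ldots,x_{j-1}$ such that $F_{j-1}$ holds, and write $\E_j$ for the expectation over $x_j$ alone. Then $y_j$ is centered Gaussian with covariance $(I-\Pi_{j-1})\A^2(I-\Pi_{j-1})$, whose trace is $\|(I-\Pi_{j-1})\A\|_{\HS}^2>64/r$. By~\eqref{eq:gain}, either $\|x_j\|^2>4$ or $a_j\ge\|y_j\|^2/4$. Markov's inequality, with $\E\|x_j\|^2=1$, and~\eqref{eq:small}, with $\lambda=r/8$, therefore give
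\begin{equation}\label{eq:step}
    \E_j\, e^{-ra_j/2}
    \le\P\big(\|x_j\|^2>4\big)+\E_j\, e^{-r\|y_j\|^2/8}
    \le\frac14+\frac1{\sqrt{17}}<\frac12 .
\end{equation}

Now set $f_j=\E\big[\mathbf 1_{F_j}\,e^{-r(a_1+\cdots+a_j)/2}\big]$, so that $f_0\le1$. The event $F_{j-1}$ and the numbers $a_1,\ldots,a_{j-1}$ depend only on $x_1,\ldots,x_{j-1}$. Using $\mathbf 1_{F_j}\le\mathbf 1_{F_{j-1}}$ and integrating over $x_j$ first, we obtain $f_j\le f_{j-1}/2$ from~\eqref{eq:step}. Since $a_1+\cdots+a_r\le1$, it follows that
\[
    e^{-r/2}\,\P(F_r)\le f_r\le2^{-r}.
\]
The claim follows because $\log2-\frac12>\frac16$.
\end{proof}

\subsection{Sample complexity of infHutch++}

We can now prove~\cite[Theorem~8]{BGKO}, with the universal constant $C=96$.

\begin{thm}\label{thm:main}
Consider a positive trace-class operator $\A$ on a real separable Hilbert space, $\eps>0$, and $0<\delta<1$. For every multiple $m$ of $3$ with
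\[
    m\ge96\big(\sqrt{\log(2/\delta)}\,\eps^{-1}+\log(2/\delta)\big),
\]
the estimate returned by Algorithm~\ref{alg} obeys
\[
    \P\big((1-\eps)\tr(\A)\le\hat T(\A)\le(1+\eps)\tr(\A)\big)\ge1-\delta .
\]
\end{thm}

\begin{proof}
Assume $\tr(\A)=1$, and write $L=\log(2/\delta)$ and $r=m/3$. Then $r\eps\ge32\sqrt L$ and $r\ge32L$. By Proposition~\ref{prop:range}, outside an event of probability at most $e^{-r/6}\le e^{-2L}$,
\[
    \|\Delta\|_{\HS}\le\|(I-\Pi)\A\|_{\HS}\le8/\sqrt r .
\]
Fix $s_1,\ldots,s_r$ for which this holds, and choose $\lambda=\sqrt L/8$. Then $\lambda\|\Delta\|_{\HS}\le\sqrt{L/r}\le1/4$, so~\eqref{eq:mgf} applies with $\pm\lambda$ to each of the $r$ independent summands in~\eqref{eq:error}. For either sign, Markov's inequality applied to $\exp(\pm\lambda r(\hat T(\A)-1))$ gives
\[
    \P\big(\pm(\hat T(\A)-1)>\eps \,\big|\, s_1,\ldots,s_r\big)
    \le\exp\big(-\lambda r\eps+2r\lambda^2\|\Delta\|_{\HS}^2\big)
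    \le e^{-4L+2L}=e^{-2L}.
\]
The total failure probability is thus at most $3e^{-2L}=3\delta^2/4<\delta$.
\end{proof}

For $\HH=\R^n$, the output of Algorithm~\ref{alg} has the same law as that of matrix Hutch++ with standard Gaussian test vectors $z$. Indeed, $Az\sim N(0,A^2)$, and $z^T\Delta z=\|\Delta^{1/2}z\|^2$ with $\Delta^{1/2}z\sim N(0,\Delta)$. Theorem~\ref{thm:main} therefore also proves the Gaussian case of~\cite[Theorem~1]{MMMW}.

\section{Conclusion}

We have proved the sample complexity bound for idealized infHutch++ on positive trace-class operators without the error analysis of the randomized SVD. Its place is taken by inequality~\eqref{eq:gain} and the fact that orthonormal vectors cannot capture more than the whole trace. The resulting estimate~\eqref{eq:intro} has the best possible order in $r$: for a projector $\A$ of rank $2r$, the residual is almost surely $\sqrt r=\tr(\A)/(2\sqrt r)$. Unlike the bounds in~\cite{HMT,KPU}, this estimate does not improve when the eigenvalues decay quickly, but the theorem does not need such an improvement.

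\end{document}
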